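\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Om}{\mathcal{O}_m}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sb}{\overline{S}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\allowdisplaybreaks

\title{Partially Linear Models under Data Combination\\ with Small Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the outcome and the regressors of a partially linear model come from unlinked samples, the identified set is an intersection over the cells formed by the common regressors. We ask how much of this information survives with $J$ cells of only $m$ observations each. The plug-in estimator collapses to the origin as $J$ grows. Yet the restrictions of the model are equivalent to inequalities that can be estimated without bias from one draw of the outcome and two draws of the regressors. If a share $\rho\le 1/4$ of the cells determine a bound, the worst-case identification loss has exact order $\log^2(m/\rho)/m^2$. We construct a confidence bound that is valid in finite samples and attains, without knowledge of $\rho$, the minimax rate $\log^2(K/\rho)/(m^{1/2}K^{3/2})$, where $K=\min(m,\log 3J)$. Even when all cells have the same identified set, pooling them gains only logarithmic factors in the worst case.
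\end{abstract}

\section{Introduction}

This paper asks how many observations per cell are needed to exploit common regressors when two datasets cannot be linked. The model is
\begin{equation}\label{eq:model}
E(Y|X,X_c)=f(X_c)+X'\beta_0,\qquad X\in\R^p.
\end{equation}
One dataset contains $(Y,X_c)$ and the other contains $(X,X_c)$. We call each value of $X_c$ a cell. D'Haultf\oe uille, Gaillac and Maurel (2025), henceforth DGM, show that each cell confines $\beta_0$ to a convex set, whose radial function is the infimum of a ratio of integrated quantiles. The identified set is the intersection of these sets, so its radial function $\Sb$ is the smallest of the cell-specific ones.

This result makes rich common regressors attractive, but it treats the distributions within each cell as known, and rich regressors produce small cells. In DGM's application the cells are first names. There are up to 598 of them, and ten occurrences can suffice for a name to be retained. We therefore consider $J$ cells, with $m$ observations per cell in each dataset. The distributions within the cells are then infinite-dimensional incidental parameters.

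We first show that no quantile needs to be estimated. DGM's restrictions are equivalent to a family of inequalities that are linear in $\beta$ and involve only one draw of $Y$ and two draws of $X$. No density or support condition is required.

We then measure the identification loss due to small cells. Suppose that the bound $\Sb$ is attained, at quantiles that are not extreme, in a share $\rho$ of the cells. With infinitely many cells of size $m$, the best available bound exceeds $\Sb$ by at most a constant times $\log^2(m/\rho)/m^2$. This is much smaller than the within-cell sampling error $m^{-1/2}$. The order is exact for $\rho\le1/4$, including the factor $\log^2m$.

Finally, we turn to finite $J$. For bounded variables, we construct an upper confidence bound that is valid for all $J$ and all $m\ge3$. It does not depend on $\rho$, and it exceeds $\Sb$ by at most a constant times
\begin{equation}\label{eq:rate}
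r_{m,J}(\rho)=\frac{\log^2(3K/\rho)}{m^{1/2}K^{3/2}},\qquad K=\min(m,\log 3J).
\end{equation}
This is the minimax rate for $\rho\le 1/4$. If all cells have the same identified set, the rate can improve by at most the factor $\log^2(3K)$.

\subsubsection*{Related literatures}

Bounds on regressions from unlinked samples are studied by Cross and Manski (2002), Pacini (2019) and DGM, among others. We know of no analysis of DGM's model with cells of bounded size. The parameter $\Sb$ is an intersection bound in the sense of Chernozhukov, Lee and Rosen (2013). Correcting each estimated bound for its sampling error, as they propose, leads here to the rate $(\log J/m)^{1/2}$. This rate deteriorates as cells are added, whereas \eqref{eq:rate} eventually improves for fixed $\rho$.

The closest statistical work is Carpentier, Delattre, Roquain and Verzelen (2021). They estimate the smallest of $J$ Gaussian means when a share $\rho\le1/2$ of the means equal the minimum. With variance $1/m$, their minimax rate is $\log^2(1/\rho)/(m^{1/2}\log^{3/2}J)$. We borrow their idea of composing a Chebyshev polynomial with an exponential. In our problem each cell imposes a continuum of nonlinear restrictions, and the one that binds is unknown and varies across cells. This changes the answer in two ways. For fixed $\rho\le 1/4$ and $\log J\le m$, the rate is slower by a factor $(\log\log J)^2$. For $\rho=1$, their problem has the parametric rate $(mJ)^{-1/2}$, while ours remains logarithmic in $J$.

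The fact that only $m$ moments of a mixing distribution are identified is familiar from binomial mixtures; see D'Haultf\oe uille and Rathelot (2017), Tian, Kong and Valiant (2017), Vinayak et al.\ (2019) and Lee and Kennedy (2026). The order $(\log m/m)^2$ also arises when the endpoint of a scalar distribution is recovered from its moments (Kuczy\'nski and Wo\'zniakowski, 1992; Slot and Laurent, 2021). There, the logarithm disappears if the endpoint carries a fixed mass. Here it does not. Our lower bounds use priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019). One of our constructions is a trigonometric version of an argument of Minsky and Papert (1969).

\subsubsection*{Organization of the paper}

Section \ref{sec:id} treats identification and Section \ref{sec:inf} treats inference. Section \ref{sec:concl} concludes. The proofs are in the Appendix.

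\section{Identification}\label{sec:id}

A cell is described by a pair $\omega=(F,G)$, where $F$ is the distribution of $Y$ and $G$ that of $X$. We write $E_\omega$ for expectations within the cell, $Y_0=Y-E_\omega Y$, $X_0=X-E_\omega X$ and $x_+=\max(x,0)$. For a scalar variable $Z$, we let $I_Z(\tau)=\int_\tau^1F^{-1}_{Z_0}(t)dt$, also computed within the cell. The letter $q$ denotes a unit vector of $\R^p$.

\subsection{Set-up}

\begin{hyp}\label{h:sample}
The cells $\omega_1,\dots,\omega_J$ are unobserved i.i.d.\ draws from a distribution $\Pi$. Given the cells, we observe $m\ge2$ draws from $F_j$ and $m$ draws from $G_j$ for each $j$, all independent. Almost surely, $E_\omega Y^2\le1$ and $E_\omega\|X\|^2\le1$.
\end{hyp}

The value 1 in the moment bounds is a choice of units. We measure the violation of the model in cell $\omega$ by
\[
\Delta_\omega(\beta)=\sup_{u\in\R}\left\{E_\omega(X_0'\beta-u)_+-E_\omega(Y_0-u)_+\right\}\ge0 .
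\]
Thus $\Delta_\omega(\beta)=0$ means that $Y_0$ dominates $X_0'\beta$ in the convex order. DGM (Theorem 1 and Proposition 2) show that, in nondegenerate cells, this is the only restriction that \eqref{eq:model} places on $(F,G)$. We impose it in degenerate cells as well. Their identified set is
\[
\B^c(\Pi)=\{\beta:\ \Delta_\omega(\beta)=0\ \ \Pi\text{-a.s.}\}=\{\lambda q:\ \|q\|=1,\ 0\le\lambda\le\Sb(q)\},
\]
where, a ratio with zero denominator being infinite,
\[
\Sb(q)=\operatorname*{ess\,inf}_{\omega}S_\omega(q),\qquad S_\omega(q)=\inf_{\tau\in(0,1)}\frac{I_Y(\tau)}{I_{X'q}(\tau)} .
\]

With cells of size $m$, the distribution $\Pi$ is not identified. Write $\Pi'\sim_m\Pi$ if the $2m$ observations of a cell have the same law under $\Pi'$ and $\Pi$. The set that the data identify is
\[
\B_m(\Pi)=\bigcup_{\Pi'\sim_m\Pi}\B^c(\Pi').
\]
We do not require $\Pi'$ to satisfy the moment bounds of Assumption \ref{h:sample}.

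The bound $\Sb(q)$ may be driven by very rare cells or by very extreme quantiles, and any rate must account for both. We fix $\kappa\in(0,1/9]$ and let
\[
S^\kappa_\omega(q)=\min\left\{\frac{I_Y(\tau)}{I_{X'q}(\tau)}:\ I_{X'q}(\tau)\ge\kappa\right\},
\]
with $\min\emptyset=\infty$. This is a variant of DGM's regularized radial function $S_\varepsilon$, which restricts $\tau$ to $[\varepsilon,1-\varepsilon]$. For $\rho\in(0,1]$, we denote by $S_{(\rho)}(q)$ the quantile of order $\rho$ of $S^\kappa_\omega(q)$ under $\Pi$. Our upper bounds compare the feasible bounds with $S_{(\rho)}(q)$.

For the lower bounds, we take $p=1$ and $q=1$. We let $\PP(\rho)$ be the set of $\Pi$ under which $Y$ and $X$ lie in $[0,1]$ and $S_{(\rho)}=\Sb\le1$. In words, a share at least $\rho$ of the cells is binding.

\subsection{A characterization based on three observations}

Let $Y_1$, $X_1$ and $X_2$ be drawn from the same cell. For $s\in\R$ and a Borel set $A\subset\R^p$, define
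\[
h_{s,A}(\beta)=\left[(X_1-X_2)'\beta-(s-Y_1)_+\right]\ind{X_1\in A}-(Y_1-s)_+\ind{X_1\notin A}.
\]
Given $\beta$, let $Z=X'\beta$ and write $D_\omega(s,t)=E_\omega h_{s,A}(\beta)$ for $A=\{x:x'\beta>t\}$. Let also
\[
a(s,t)=E_\omega(Z-t)_+-E_\omega(Y-s)_+,\qquad b(s,t)=E_\omega(t-Z)_+-E_\omega(s-Y)_+ .
\]

\begin{thm}\label{t:three}
For every cell with finite first moments and every $\beta\in\R^p$,
\[
\Delta_\omega(\beta)=\sup_{s,A}E_\omega h_{s,A}(\beta)=\sup_{s,t}D_\omega(s,t).
\]
Moreover, $D_\omega(s,t)\ge\min\{a(s,t),b(s,t)\}$ for all $(s,t)$.
\end{thm}

The idea is to index the restrictions by a threshold $t$ instead of a quantile level. The level $\tau=P_\omega(Z\le t)$ is then linear in $G$, and $I_Z(\tau)$ is a covariance. The term $I_Y(\tau)$ is the minimum over $s$ of a function that is bilinear in $(F,G)$, and a minimum on that side of the inequality only adds restrictions.

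Two draws of $X$ are necessary. With one draw, replacing $G$ by the point mass at a draw from $G$ leaves the law of the data unchanged and makes every $\beta$ admissible.

\subsection{The identification loss}

The other observations of a cell can serve as instruments. Let $W'$ and $W''$ be disjoint blocks, each made of $\lfloor(m-2)/2\rfloor$ of the remaining outcomes and as many of the remaining regressors. Define
\[
\Om=\left\{\beta:\ E\left[h_{s,A}(\beta)g(W')g(W'')\right]\le0\ \text{ for all $s$, $A$ and bounded measurable $g$}\right\}.
\]
These inequalities involve only observed variables and are linear in $\beta$. Hence $\Om$ is closed and convex.

\begin{thm}\label{t:idup}
Suppose that Assumption \ref{h:sample} holds. Then $\B^c\subset\B_m\subset\Om$. There is a universal constant $C$ such that, for all $\rho\in(0,1]$ and all $\beta\in\Om$ with $\|\beta\|\le1$,
\begin{equation}\label{eq:idtail}
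\Pi\left(\Delta_\omega(\beta)\ge C\,\frac{\log^2(m/\rho)}{m^2}\right)<\rho .
\end{equation}
In particular, if $\lambda q\in\Om$ and $\lambda\in[0,1]$, then
\begin{equation}\label{eq:idrad}
\lambda\le S_{(\rho)}(q)+\frac C\kappa\,\frac{\log^2(m/\rho)}{m^2}.
\end{equation}
\end{thm}

Dividing $Y$ by a constant brings any given $\beta$ into the unit ball, so \eqref{eq:idtail} implies $\bigcap_m\Om=\B^c$. The theorem does not require an atom of binding cells. For instance, suppose that $\Pi(S^\kappa_\omega(q)\le\Sb(q)+u)\ge cu^\gamma$ for some $c,\gamma>0$ and all small $u$. Taking $\rho=m^{-2\gamma}$ then shows that the loss is $O(\log^2m/m^2)$.

The next result shows that neither the outer set $\Om$ nor our analysis of it can be improved in order.

\begin{thm}\label{t:idlow}
There is a universal $c>0$ such that, for all $m\ge2$:
\begin{enumerate}
\item For every $\rho\in(0,1/4]$, there are $\Pi_0\sim_m\Pi_1$ in $\PP(\rho)$ with
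\[
\Sb(\Pi_1)-\Sb(\Pi_0)\ge c\min\left\{1,\frac{\log^2(m/\rho)}{m^2}\right\}.
\]
\item There are $\Pi_0\sim_m\Pi_1$ in $\PP(1)$ with $\Sb(\Pi_1)-\Sb(\Pi_0)\ge c/m^2$.
\end{enumerate}
In both cases, $X$ is uniform on $[0,1]$ in every cell.
\end{thm}

We sketch the two constructions that are specific to this model. For Point 2, we build a two-dimensional family of cells in which the restrictions carve out a regular polygon with $m+1$ sides. The uniform distribution on its vertices has the same first $m$ moments as its rotation by half a side. Every rotated vertex lies outside the polygon, at a distance of order $m^{-2}$. All cells then violate the model by the same amount, but at different quantiles.

The factor $\log^2m$ in Point 1 comes from spreading the violations over $N\approx m^{1/3}$ quantiles. Each restriction is then violated in a share $1/N$ of the cells. Taken alone, such a rare violation can be concealed up to a size $\log^2N/m^2$. The difficulty is that the $N$ restrictions cannot be moved independently, because integrated quantiles are concave. We move them together and use a small random perturbation to mask the common movement.

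\subsection{Numerical illustration}

The set $\B_m$ can be computed in a binary design. Let $X$ be Bernoulli$(1/2)$ and $Y$ be Bernoulli$(\pi_\omega)$, so that $S_\omega=2\min(\pi_\omega,1-\pi_\omega)$. Suppose that $2\pi_\omega$ is uniform on $[0.4,0.8]$. The upper bound is $0.4$ with known cells and $0.6$ if the cells are ignored.

For $m=2k-1\ge3$, the data identify the distribution of $X$ in each cell and the first $m$ moments of $2\pi_\omega$. Let $x_1<\dots<x_k$ be the Gauss--Legendre nodes of $[0.4,0.8]$. The Gauss rule matches these moments, so $x_1\in\B_m$. Conversely, let $Q(x)=\prod_{i\ge2}(x-x_i)^2$. Under any law with these moments, $(x-x_1)Q(x)$ has mean zero and $Q(x)$ has a positive mean. The lower endpoint of its support is thus at most $x_1$. Hence $\B_m=[-x_1,x_1]$, with the following values.

\begin{center}
\begin{tabular}{lccccc}
\hline
Cell size $m$ & 3 & 5 & 9 & 19 & $\infty$\\
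Sharp upper bound & 0.485 & 0.445 & 0.419 & 0.405 & 0.400\\
\hline
\end{tabular}
\end{center}

Nine observations per cell preserve about 90\% of the gain from conditioning, although the standard error of $2\widehat\pi_\omega$ exceeds $0.26$ in every cell.

\section{Inference}\label{sec:inf}

\subsection{The plug-in estimator}

With a finite number of cells, DGM estimate $\Sb(q)$ by the smallest of the empirical values of $S_\varepsilon$. This estimator is meant for large cells and does not extend to small ones.

\begin{prop}\label{p:plug}
Suppose that Assumption \ref{h:sample} holds and that $X'q$ is nondegenerate in a positive share of the cells. For fixed $m$ and $\varepsilon\in(0,1/2)$, the plug-in estimator tends to zero almost surely as $J\to\infty$, whatever the value of $\Sb(q)$.
\end{prop}

\subsection{A confidence bound}

We fix a direction $q$ and a level $\alpha\in(0,1/2)$.

\begin{hyp}\label{h:bound}
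We have $m\ge3$, $Y\in[0,1]$, $X'q\in[0,1]$ and $\Sb(q)\le1$.
\end{hyp}

Up to translations and changes of units, this requires known bounds on $Y$, $X'q$ and $\Sb(q)$. Let $K$ be as in \eqref{eq:rate} and
\[
n=\lfloor m/3\rfloor,\quad k=\min\left(n,\left\lceil\tfrac{\log3J}{100}\right\rceil\right),\quad \ell=\left\lfloor\sqrt{n/k}\right\rfloor,\quad \Lambda=\log\tfrac{8J}\alpha,\quad t_*=\sqrt{8\Lambda/m}.
\]
Let $T_k$ be the Chebyshev polynomial of degree $k$, and write $T_k(2x-1)=\sum_{i=0}^kc_ix^i$. For $\lambda\in[0,1]$, we test $\lambda q\in\B^c$ as follows, with $Z=\lambda X'q$.

\begin{enumerate}
\item \emph{List candidate restrictions.} In each cell, compute the empirical versions $\widehat a$ and $\widehat b$ of $a$ and $b$ from the first $n$ outcomes and the first $n$ regressors. Divide $[0,1]^2$ into $k^4$ closed squares of side $k^{-2}$. For each square and each $\xi\in\{4i/(k^2\sqrt n):i=-k^2,\dots,k^2\}$, record the lexicographically first maximizer of $\min(\widehat a,\widehat b+\xi)$ over the square. The list has at most $3k^6$ entries, counted with multiplicity.

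\item \emph{Evaluate the candidates.} Split the remaining data of the cell into $n$ disjoint triples, each made of one outcome and two regressors. For $(s,t)$ in the list, let $h_1,\dots,h_n$ be the values of $h_{s,A}(\lambda q)$ on these triples, with $A=\{x:\lambda x'q>t\}$. Compute
\[
U_r=\binom nr^{-1}\sum_{|I|=r}\ \prod_{i\in I}\left(1+\frac{h_i}2\right),\qquad V(s,t)=\sum_{i=0}^kc_iU_{i\ell},
\]
where $I$ runs over subsets of $\{1,\dots,n\}$. Let $\overline V$ be the average of $V(s,t)$ over the list and over the cells.

\item \emph{Decide.} Let $\widehat\Delta_j$ be the empirical version of $\Delta_{\omega_j}(\lambda q)$, based on all the data of cell $j$. Reject $\lambda$ if
\[
\max_j\widehat\Delta_j>t_*\qquad\text{or}\qquad\overline V>1+10^k\sqrt{2/(\alpha J)} .
\]
\end{enumerate}

The $U_r$ are normalized elementary symmetric polynomials, so they take $O(n^2)$ operations to compute. We run the test on the multiples of $\eta=m^{-1/2}K^{-3/2}$ in $[0,1]$ and let
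\[
\widehat S(q)=\eta+\max\{\lambda:\ \lambda\text{ is not rejected}\},
\]
with $\max\emptyset=0$. Neither $\rho$ nor $\kappa$ enters the procedure.

\subsection{Validity and optimality}

\begin{thm}\label{t:up}
Suppose that Assumptions \ref{h:sample} and \ref{h:bound} hold. Then:
\begin{enumerate}
\item $P(\widehat S(q)\ge\Sb(q))\ge1-\alpha$.
\item There is a constant $C$, depending only on $(\alpha,\kappa)$, such that for all $\rho\in[C/J,1]$,
\[
P\left(\widehat S(q)\le S_{(\rho)}(q)+C\,r_{m,J}(\rho)\right)\ge1-\alpha .
\]
\end{enumerate}
\end{thm}

Given the cell and the list, $V(s,t)$ is unbiased for $T_k(2(1+D_\omega(s,t)/2)^\ell-1)$. This quantity lies in $[-1,1]$ when the restriction holds, however slack it is, and grows quickly when it fails. A few violating cells can therefore outweigh all the others. The first step reduces the number of restrictions to a power of $K$, which is why $\log K$ appears in \eqref{eq:rate} instead of $\log m$.

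\begin{thm}\label{t:low}
There is a universal $c>0$ such that, for all $m\ge3$, all $J\ge1$ and every estimator $\widetilde S$:
\begin{enumerate}
\item For all $\rho\in[1/J,1/4]$,
\[
\sup_{\Pi\in\PP(\rho)}P\left(|\widetilde S-\Sb|\ge c\min\{1,r_{m,J}(\rho)\}\right)\ge7/16 .
\]
\item $\sup_{\Pi\in\PP(1)}P\left(|\widetilde S-\Sb|\ge c\,m^{-1/2}K^{-3/2}\right)\ge7/16$.
\end{enumerate}
\end{thm}

Thus $\min\{1,r_{m,J}(\rho)\}$ is the minimax rate over $\PP(\rho)$ for $C/J\le\rho\le1/4$, and $\min(1,\widehat S)$ attains it for all these $\rho$. Three regimes stand out. If $\log J\le m$ and $\rho$ is a negative power of $J$, the rate is $(\log J/m)^{1/2}$, so a Bonferroni correction of the plug-in estimator is optimal. If $\log J\le m$ and $\rho$ is fixed, the rate is
\[
\frac{(\log\log J)^2}{m^{1/2}(\log J)^{3/2}} .
\]
If $\log J\ge m$, the rate equals the identification loss of Section \ref{sec:id}. That loss is small, but reaching it uniformly takes a number of cells that is exponential in $m$.

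\section{Conclusion}\label{sec:concl}

Small cells remove little of the identifying power of common regressors, because the convex order restrictions can be checked without bias from three observations. They are much more costly for inference, where the unknown position of the binding quantile acts as an incidental parameter.

Our results have three limitations. For $\rho\in(1/4,1]$, the upper and lower bounds differ by the factor $\log^2(3K)$. The inference results assume bounded variables and equal cell sizes. Finally, the constants in the procedure were chosen to keep the proofs short, and they are too conservative for applied work. The inequalities that define $\Om$ can instead be used with standard moment inequality methods, treating cells as the sampling units.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Carpentier, A., S. Delattre, E. Roquain and N. Verzelen (2021). Estimating minimum effect with outlier selection. \emph{Annals of Statistics} 49. arXiv:1809.08330.
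\item Chernozhukov, V., S. Lee and A. Rosen (2013). Intersection bounds: estimation and inference. \emph{Econometrica} 81.
\item Cross, P. and C. Manski (2002). Regressions, short and long. \emph{Econometrica} 70.
\item D'Haultf\oe uille, X., C. Gaillac and A. Maurel (2025). Partially linear models under data combination. \emph{Review of Economic Studies} 92. arXiv:2204.05175.
\item D'Haultf\oe uille, X. and R. Rathelot (2017). Measuring segregation on small units: a partial identification analysis. \emph{Quantitative Economics} 8.
\item Kuczy\'nski, J. and H. Wo\'zniakowski (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM Journal on Matrix Analysis and Applications} 13.
\item Lee, J. and E. Kennedy (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.
\item Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.
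\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18.
\item Minsky, M. and S. Papert (1969). \emph{Perceptrons}. MIT Press.
\item Pacini, D. (2019). Two-sample least squares projection. \emph{Econometric Reviews} 38.
\item Rockafellar, R. T. and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. \emph{Journal of Banking and Finance} 26.
\item Slot, L. and M. Laurent (2021). Near-optimal analysis of Lasserre's univariate measure-based bounds for multivariate polynomial optimization. \emph{Mathematical Programming} 188.
\item Tian, K., W. Kong and G. Valiant (2017). Learning populations of parameters. \emph{Advances in Neural Information Processing Systems} 30.
\item Vinayak, R., W. Kong, G. Valiant and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. \emph{International Conference on Machine Learning}.
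\item Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47.
\end{list}}

\appendix
\section{Proofs}

\subsection{Notation and standard facts}

We write $x\lesssim y$ when $x\le Cy$ for a universal $C$. For a signed measure $\mu$, we write $\|\mu\|_1$ for the total mass of $|\mu|$. We use three standard facts.

First, $|T_k|\le1$ on $[-1,1]$, $T_k$ is nondecreasing on $[1,\infty)$, and
\begin{equation}\label{eq:cheb}
T_k(1+x)\ge\tfrac12(1+\sqrt{2x})^k\ge\tfrac12e^{k\sqrt{x/2}},\qquad 0\le x\le1/2 .
\end{equation}
Second, an empirical cdf based on $n$ observations satisfies $P(\|\widehat F-F\|_\infty>x)\le2e^{-2nx^2}$ (Massart, 1990). We call this the DKW inequality. Third, by Rockafellar and Uryasev (2002),
\begin{equation}\label{eq:RU}
I_Z(\tau)=\min_u\left\{E_\omega(Z_0-u)_++(1-\tau)u\right\},
\end{equation}
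and any $\tau$-quantile of $Z_0$ is a minimizer. It follows from \eqref{eq:RU} that $\lambda I_{X'q}(\tau)\le I_Y(\tau)+\Delta_\omega(\lambda q)$ for $\lambda\ge0$. Hence
\begin{equation}\label{eq:slope}
\Delta_\omega(\lambda q)\ge\kappa\left(\lambda-S^\kappa_\omega(q)\right)_+ .
\end{equation}

\subsection{Theorem \ref{t:three}}

Let $\varphi(u)=E_\omega(Z_0-u)_+-E_\omega(Y_0-u)_+$. Since $Z_0$ and $Y_0$ have the same mean, we also have $\varphi(u)=E_\omega(u-Z_0)_+-E_\omega(u-Y_0)_+$. Therefore
\begin{equation}\label{eq:ab}
a(s,t)=b(s,t)=\varphi(u)\qquad\text{at }(s,t)=(E_\omega Y+u,\ E_\omega Z+u).
\end{equation}
Fix $(s,A)$ and let $\tau=P_\omega(X\notin A)$. For every $t\in\R$,
\begin{align*}
E_\omega\left[(X_1-X_2)'\beta\,\ind{X_1\in A}\right]&=E_\omega\left[(Z-t)(\ind{X\in A}-1+\tau)\right]\\
&\le\tau E_\omega(Z-t)_++(1-\tau)E_\omega(t-Z)_+,
\end{align*}
with equality if $A=\{x:x'\beta>t\}$. Since $Y_1$ and $X_1$ are independent within the cell,
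\[
E_\omega h_{s,A}(\beta)\le\tau a(s,t)+(1-\tau)b(s,t),
\]
with equality in the same case. The equality gives $D_\omega\ge\min(a,b)$, and then $\sup D_\omega\ge\Delta_\omega(\beta)$ by \eqref{eq:ab}. The inequality at $t=s-E_\omega Y+E_\omega Z$, together with \eqref{eq:ab}, gives $E_\omega h_{s,A}(\beta)\le\Delta_\omega(\beta)$. \qed

\medskip
The function $\varphi$ is continuous and vanishes at infinity. Its supremum is thus attained whenever $\Delta_\omega(\beta)>0$.

\subsection{Theorem \ref{t:idup}}

\subsubsection*{Step 1: the inclusions.}

Clearly $\B^c\subset\B_m$. Let $\Pi'\sim_m\Pi$. The observations are integrable, so the cells have finite first moments $\Pi'$-almost surely. By independence within the cell,
\begin{equation}\label{eq:square}
E\left[h_{s,A}(\beta)g(W')g(W'')\right]=\int E_\omega h_{s,A}(\beta)\,\left(E_\omega g(W')\right)^2d\Pi'(\omega).
\end{equation}
By Theorem \ref{t:three}, this is nonpositive if $\beta\in\B^c(\Pi')$. Hence $\B_m\subset\Om$.

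\subsubsection*{Step 2: one restriction.}

Let $\beta\in\Om$ with $\|\beta\|\le1$, let $\delta\in(0,1]$, and in this proof let $k=\lfloor(m-2)/4\rfloor$. Fix $(s,t)$ with $|s-t|\le3$ and write $D=D_\omega(s,t)$. Both $|a|$ and $|b|$ are at most $E_\omega|Z|+E_\omega|Y|+3\le5$, so $|D|\le5$.

The block $W'$ contains $k$ disjoint triples. The product of the values of $h_{s,A}(\beta)$ on $i$ of them is unbiased for $D^i$. So there is a function $g$ such that $E_\omega g(W')=T_k(1+2D/5)$, and $E_\omega|g(W')|$ is bounded under $\Pi$. Apply \eqref{eq:square} with $\Pi'=\Pi$ to truncations of $g$. By dominated convergence,
\[
0\ge\int D\,T_k(1+2D/5)^2d\Pi\ge-5+\frac\delta2\,T_k(1+\delta/5)^2\,\Pi(D\ge\delta/2).
\]
By \eqref{eq:cheb},
\begin{equation}\label{eq:one}
\Pi\left(D_\omega(s,t)\ge\delta/2\right)\le40\,\delta^{-1}e^{-2k\sqrt{\delta/10}} .
\end{equation}

\subsubsection*{Step 3: all restrictions.}

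Suppose that $\Delta_\omega(\beta)=\varphi(u)\ge\delta$. For $v>0$, we have $(z-v)_+\le z^2/(4v)$. Applying this to the two expressions of $\varphi$ gives $|u|\le1/(4\delta)$.

The functions $a$ and $b$ are 1-Lipschitz in each argument. By \eqref{eq:ab} and Theorem \ref{t:three}, $D_\omega\ge\delta/2$ on the square of side $\delta/2$ centered at $(E_\omega Y+u,E_\omega Z+u)$. This square lies in $\{|s-t|\le3,\ |t|\le2/\delta\}$, a set of area $24/\delta$. Integrating \eqref{eq:one} over this set and using Fubini's theorem, we get
\[
\Pi(\Delta_\omega(\beta)\ge\delta)\le3840\,\delta^{-4}e^{-2k\sqrt{\delta/10}} .
\]

Now take $\delta=C\log^2(m/\rho)/m^2$ with $C$ large. If $\delta>1$, then \eqref{eq:idtail} holds because $\Delta_\omega(\beta)\le E_\omega(Z_0)_+\le1$. Otherwise $m\ge\sqrt C\log2$, so $k\ge m/8$. The last display is then at most $3840\,m^8(\rho/m)^{\sqrt{C/160}}$, which is smaller than $\rho$. This proves \eqref{eq:idtail}.

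Finally, $\Pi(S^\kappa_\omega(q)\le S_{(\rho)}(q))\ge\rho$. So \eqref{eq:idrad} follows from \eqref{eq:idtail} and \eqref{eq:slope}. \qed

\subsection{Proposition \ref{p:plug}}

In each cell, the empirical $S_\varepsilon$ is at most $\widehat I_Y(1/2)/\widehat I_{X'q}(1/2)$. There is $c>0$ such that the denominator exceeds $c$ with positive probability. Fix $x>0$. Given the cell and the regressors, the $m$ outcomes fall in a common interval of length $x$ with positive probability, and the numerator is then at most $x$. Hence the ratio is at most $x/c$ with positive probability. Almost surely, this happens in some cell of the infinite sequence. Since $x$ is arbitrary, the result follows. \qed

\subsection{Theorem \ref{t:up}}

We write $\Delta_j(\lambda)=\Delta_{\omega_j}(\lambda q)$. Let $\mathcal F$ be the $\sigma$-algebra generated by the cells and by the observations used to build the lists. Note that
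\[
m/5\le n\le m/3,\qquad K/100\le k\le K,\qquad \tfrac12\sqrt{n/k}\le\ell,\qquad k\ell\le\sqrt{nk}\le n .
\]

\subsubsection*{Step 1: the maximum statistic.}

By the DKW inequality, with probability at least $1-\alpha/2$, the $2J$ empirical cdfs of $Y$ and $X'q$ are all within $t_*/4$ of their targets. For a variable $Z$ in $[0,1]$, the plug-in error on $E(Z-EZ-u)_+$ is at most twice the Kolmogorov distance. Hence, on this event,
\begin{equation}\label{eq:dkw}
|\widehat\Delta_j-\Delta_j(\lambda)|\le t_*\qquad\text{for all $j$ and all }\lambda\in[0,1].
\end{equation}

\subsubsection*{Step 2: the moments of $\overline V$.}

Condition on $\mathcal F$, and fix a cell and an entry $(s,t)$ of its list. The variables $1+h_i/2$ are i.i.d.\ in $[0,3/2]$, with mean $w=1+D_\omega(s,t)/2$. Thus $U_r$ has mean $w^r$, and
\begin{equation}\label{eq:mean}
E[V(s,t)|\mathcal F]=T_k(2w^\ell-1).
\end{equation}
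This is always at least $-1$, and it is at most $1$ if $D_\omega(s,t)\le0$.

Let $\bar w=\max(1,w)$. The second moment of $1+h_i/2$ is at most $w^2+1\le2\bar w^2$. Let $I$ and $I'$ be independent uniform subsets of size $r\le k\ell$. Since $2^{|I\cap I'|}$ counts the subsets of $I$ contained in $I'$,
\[
E[U_r^2|\mathcal F]\le\bar w^{2r}E\,2^{|I\cap I'|}\le\bar w^{2r}\sum_{i=0}^r\binom ri\left(\frac rn\right)^i\le\bar w^{2r}e^{r^2/n}\le\bar w^{2k\ell}e^k .
\]
The $c_i$ alternate in sign, so $\sum_i|c_i|=T_k(3)\le6^k$. Also $6\sqrt e<10$. Minkowski's inequality, Theorem \ref{t:three} and independence across cells now give
\begin{equation}\label{eq:var}
\operatorname{Var}(\overline V|\mathcal F)\le\frac{100^k}J\exp\left(\sqrt{nk}\,\max_j\Delta_j(\lambda)\right).
\end{equation}

\subsubsection*{Step 3: proof of Point 1.}

Let $\lambda$ be the largest grid point not exceeding $\Sb(q)$. Almost surely, $\Delta_j(\lambda)=0$ for all $j$. By \eqref{eq:dkw}, the first criterion rejects with probability at most $\alpha/2$. By \eqref{eq:mean}, \eqref{eq:var} and Chebyshev's inequality, so does the second. If $\lambda$ is not rejected, then $\widehat S(q)\ge\lambda+\eta\ge\Sb(q)$.

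\subsubsection*{Step 4: the list contains a good candidate.}

Let $\sigma=2/\sqrt n$. Call a cell accurate if the empirical cdfs of $Y$ and $X'q$ based on its first $n$ observations are within $\sigma$ of their targets. Given $\omega$, this has probability at least $1-4e^{-8}\ge1/2$. We claim that in an accurate cell with $\Delta_\omega(\lambda q)>0$, some entry of the list satisfies
\begin{equation}\label{eq:list}
D_\omega(s,t)\ge\Delta_\omega(\lambda q)-3\sigma/k^2 .
\end{equation}

Let $u$ maximize $\varphi$ and let $(s^*,t^*)=(E_\omega Y+u,E_\omega Z+u)$. Both $a$ and $b$ are positive at this point, so $t^*\in(0,1)$. If $s^*>1$, a small decrease in $u$ would increase $\varphi$. If $s^*<0$, a small increase would. Hence $(s^*,t^*)\in[0,1]^2$.

The error $e=\widehat a-a$ is $\sigma$-Lipschitz in each argument. Since $a-b=E_\omega Z-E_\omega Y+s-t$, we have $\widehat b-b=e-\xi^*$ for a constant $\xi^*$ with $|\xi^*|\le2\sigma$. Thus
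\[
\min(\widehat a,\widehat b+\xi^*)=\min(a,b)+e .
\]
Choose a value $\xi$ of the grid within $\sigma/k^2$ of $\xi^*$, and a square containing $(s^*,t^*)$. On this square, $\min(\widehat a,\widehat b+\xi)-\min(a,b)$ oscillates by at most $3\sigma/k^2$. The recorded maximizer therefore satisfies $\min(a,b)\ge\Delta_\omega(\lambda q)-3\sigma/k^2$. Theorem \ref{t:three} gives \eqref{eq:list}.

\subsubsection*{Step 5: proof of Point 2.}

Let $\lambda_*=S_{(\rho)}(q)$, which we may assume finite. Let $L=\log(3K/\rho)\ge1$ and $r=r_{m,J}(\rho)$. Call a cell useful if it is accurate and $S^\kappa_\omega(q)\le\lambda_*$. Each cell is useful with probability at least $\rho/2$. Suppose that $\rho J\ge16\log(4/\alpha)$. By Chernoff's bound, there are at least $\rho J/4$ useful cells with probability at least $1-\alpha/4$. This event belongs to $\mathcal F$, and we work on it.

Let $C_2$ be a large constant depending on $(\alpha,\kappa)$. Since $\eta\le r$, it suffices to reject all grid points $\lambda\ge\lambda_*+C_2r$. On the event \eqref{eq:dkw}, those with $\max_j\Delta_j(\lambda)>2t_*$ are rejected. Let $\mathcal G$ be the set of the others, which is $\mathcal F$-measurable. By \eqref{eq:slope}, every $\lambda\in\mathcal G$ satisfies
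\[
C_2r\le\lambda-\lambda_*\le\min(1,2t_*/\kappa)\le C_1\sqrt{K/m},
\]
where $C_1$ depends only on $(\alpha,\kappa)$. Hence $|\mathcal G|\le C_1K^2+1$, and $\mathcal G$ is empty unless
\begin{equation}\label{eq:LK}
L^2/K^2\le C_1/C_2 .
\end{equation}
We may thus assume \eqref{eq:LK}. By taking $C_2$ large, we make $K$, and therefore $J$, as large as we wish. In particular, $k\le\Lambda/64$ and the critical value for $\overline V$ is at most 2.

Fix $\lambda\in\mathcal G$. We have $\sigma/k^2\lesssim r$. For $C_2$ large, \eqref{eq:slope} and \eqref{eq:list} show that each useful cell has an entry with $D_\omega(s,t)\ge\kappa C_2r/2$. For this entry,
\[
2w^\ell-2\ge\ell D_\omega(s,t)\ge\frac{\kappa C_2}{4\sqrt5}\,\frac{L^2}{K^2}\ge\frac{98L^2}{k^2},
\]
again for $C_2$ large. The last quantity is at most $1/2$ by \eqref{eq:LK}. So \eqref{eq:cheb} gives $T_k(2w^\ell-1)\ge e^{7L}/2$. By \eqref{eq:mean},
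\[
E[\overline V|\mathcal F]\ge-1+\frac\rho4\cdot\frac1{3k^6}\cdot\frac12\left(\frac{3K}\rho\right)^7\ge3 .
\]
By \eqref{eq:var} and $k\le\Lambda/64$,
\[
\operatorname{Var}(\overline V|\mathcal F)\le\frac1J\exp\left(k\log100+2\sqrt{8\Lambda k/3}\right)\le\frac{e^{\Lambda/2}}J=\sqrt{\frac8{\alpha J}} .
\]
The conditional probability that some point of $\mathcal G$ is not rejected is thus at most $(C_1K^2+1)\sqrt{8/(\alpha J)}$. This is below $\alpha/4$, because $K\le\log3J$ and $J$ is large. The three error probabilities add up to at most $\alpha$. \qed

\subsection{Theorems \ref{t:idlow} and \ref{t:low}}

For $N\ge2$ and $y\in\R^N$, let $|y|_N$ be the largest of the numbers
\[
|y_i|,\qquad N|y_{i+1}-y_i|,\qquad N^2|y_{i+1}-2y_i+y_{i-1}|.
\]
Let $\mathcal Y_N=\{y\in[0,\infty)^N:|y|_N\le40\}$. The coordinates of $y$ will be the slacks of $N$ restrictions.

For $\delta\in(0,1]$, we call two probability measures $\nu_0,\nu_1$ on some $\mathcal Y_N$ a \emph{$(d,\rho,\delta)$-pair} if they give the same integral to every polynomial of total degree at most $d$, and
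\[
\nu_0(\min_iy_i=0)\ge\rho,\qquad\nu_1(\min_iy_i\ge\delta)=1,\qquad\nu_1(\min_iy_i=\delta)\ge\rho .
\]

\begin{lem}\label{l:embed}
Suppose that a $(d,\rho,\delta)$-pair exists with $d\le m$. Then there are $\Pi_0,\Pi_1\in\PP(\rho)$, under which $X$ is uniform on $[0,1]$, such that $\Sb(\Pi_1)-\Sb(\Pi_0)\gtrsim\delta\sqrt{d/m}$. The two laws of the data of one cell are within total variation distance $2^{-d}$, and they coincide if $d=m$.
\end{lem}

\begin{proof}
\emph{The cells.} We first let $X$ be uniform on $[-1,1]$ and $Y$ lie in $[-2,2]$, and we rescale afterwards. For $|t|\le\lambda$,
\[
E(\lambda X-t)_+=Q_\lambda(t):=(\lambda-t)^2/(4\lambda).
\]
Let $t_1<\dots<t_N$ run from $-1/4$ to $1/4$ with spacing $\theta=1/(2N-2)$. Let $w=c_0\sqrt{d/m}$, where $c_0\le 1$ is a small universal constant, and let $\lambda_1=1+w\delta$.

For $y\in\mathcal Y_N$, let $H_y$ be the continuous function that equals $(-t)_+$ for $|t|\ge2$, is affine between consecutive points of $\{-2,t_1,\dots,t_N,2\}$, and satisfies
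\[
H_y(t_i)=Q_1(t_i)+e_i,\qquad e_i=\frac w4\,y_i\left(1-\frac{t_i^2}{\lambda_1}\right).
\]
Let $F_y$ be the measure whose atoms are the slope increments of $H_y$. For $y=0$, the masses are $9/112$ at $\pm2$, $33/112+\theta/4$ at $\pm1/4$, and $\theta/2$ at the other $t_i$.

By the product rule for finite differences, $|e|_N\lesssim w$. So the four outer masses change by $O(w)$ and the others by $O(w\theta)$. Hence $dF_y/dF_0=1+f_y$, where $f_y$ is linear in $y$, has mean zero under $F_0$, and satisfies $|f_y|\le\frac14\sqrt{d/m}$ for $c_0$ small. In particular $F_y$ is a probability distribution. It has mean zero, and $E(Y-t)_+=H_y(t)$ when $Y\sim F_y$.

\emph{Their bounds.} Let $\lambda\in[1,2]$. The function $t\mapsto E(\lambda X-t)_+$ is convex and equals $H_y$ for $|t|\ge2$. So $\Delta_\omega(\lambda)=0$ if and only if $H_y(t_i)\ge Q_\lambda(t_i)$ for all $i$. Since
\[
Q_{\lambda_1}(t)-Q_1(t)=\frac{w\delta}4\left(1-\frac{t^2}{\lambda_1}\right),
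\]
the $i$-th inequality reads $y_i\ge0$ for $\lambda=1$, and $y_i\ge\delta$ for $\lambda=\lambda_1$.

Suppose that the $i$-th inequality is an equality, and let $\tau=P(\lambda X\le t_i)\in[3/8,5/8]$. By \eqref{eq:RU},
\[
I_Y(\tau)\le H_y(t_i)+(1-\tau)t_i=\lambda I_X(\tau).
\]
Now replace $X$ by $(X+1)/2$ and $Y$ by $(Y+2)/4$. All ratios are halved, and $I_X(\tau)=\tau(1-\tau)/2\ge15/128>\kappa$. Hence $S_\omega\ge1/2$ for all $y$, with $S^\kappa_\omega=S_\omega=1/2$ if $\min_iy_i=0$. Likewise $S_\omega\ge\lambda_1/2$ if $\min_iy_i\ge\delta$, with $S^\kappa_\omega=S_\omega=\lambda_1/2$ if $\min_iy_i=\delta$. The images $\Pi_0,\Pi_1$ of $\nu_0,\nu_1$ therefore belong to $\PP(\rho)$, and their bounds differ by $w\delta/2$.

\emph{The data.} The regressors have the same law in all cells, so only the outcomes matter. Their density with respect to $F_0^{\otimes m}$ under $\Pi_l$ is
\[
\sum_{I\subset\{1,\dots,m\}}\int\prod_{i\in I}f_y(Y_i)\,d\nu_l(y).
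\]
The terms with $|I|\le d$ are the same for $l=0$ and $l=1$. This settles the case $d=m$. Terms with different $I$ are orthogonal, so the squared $L^2$ distance between the two densities is at most
\[
4\sum_{r>d}\binom mr\left(\frac d{16m}\right)^r\le4\sum_{r>d}\left(\frac e{16}\right)^r\le\frac43\,4^{-d}.
\]
The total variation distance is at most half the $L^2$ distance, hence at most $2^{-d}$.
\end{proof}

\begin{lem}\label{l:pairs}
Let $d\ge2$. There is a $(d,1,\delta)$-pair with $\delta\gtrsim d^{-2}$. For every $\rho\le1/4$, there is a $(d,\rho,\delta)$-pair with $\delta\gtrsim\min\{1,\log^2(d/\rho)/d^2\}$.
\end{lem}

\begin{proof}
\emph{Step 1: the polygon.} Let $N=d+1$ and $y_i=1-\cos(2\pi i/N-\phi)$. Then $|y|_N\le4\pi^2<40$. Under $\nu_0$, let $\phi$ be uniform on $\{2\pi l/N:1\le l\le N\}$. Under $\nu_1$, shift $\phi$ by $\pi/N$. Then $\min_iy_i=0$ under $\nu_0$, and $\min_iy_i=1-\cos(\pi/N)\ge2/N^2$ under $\nu_1$. A polynomial of degree at most $d$ in $y$ is a trigonometric polynomial of degree less than $N$ in $\phi$. Under both measures, its mean is its constant coefficient. This proves the first claim.

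\medskip
\emph{Step 2: a reduction.} Let $\rho\le1/4$. Suppose that $\mu$ is a probability measure on $\{y\in\mathcal Y_N:\min_iy_i=0\}$ and that $\widetilde\mu$ is a signed measure on $\{y\in\mathcal Y_N:\min_iy_i\ge\delta\}$. Suppose that they have the same moments up to degree $d$ and that $\|\widetilde\mu\|_1\le1/(2\rho)$.

Write $\widetilde\mu=\widetilde\mu^+-\widetilde\mu^-$. The positive measures $\mu+\widetilde\mu^-$ and $\widetilde\mu^+$ have the same moments up to degree $d$, and their common mass is at most $1/(2\rho)$. Normalize them, and average each with the point mass at $(\delta,\dots,\delta)$. The result is a $(d,\rho,\delta)$-pair.

\medskip
\emph{Step 3: the term $\log^2(1/\rho)$.} Let $\sqrt\delta=\min\{1/2,\ \log(1/(2\rho))/(3d)\}$. Let $x_0,\dots,x_d$ be the extremal points of $T_d$, transported affinely to $[\delta,1]$. Let $l_0,\dots,l_d$ be the associated Lagrange polynomials. We use constant vectors $y=(x,\dots,x)$. Let $\mu$ be the point mass at $x=0$, and let $\widetilde\mu$ put mass $l_i(0)$ at $x_i$. The moments agree up to degree $d$. The $l_i(0)$ alternate in sign, as do the values of the Chebyshev polynomial at the $x_i$. Hence
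\[
\|\widetilde\mu\|_1=T_d\left(\frac{1+\delta}{1-\delta}\right)\le\left(\frac{1+\sqrt\delta}{1-\sqrt\delta}\right)^d\le e^{3d\sqrt\delta}\le\frac1{2\rho}.
\]
This gives a pair with $\delta\gtrsim\min\{1,\log^2(1/\rho)/d^2\}$, which suffices when $d$ is bounded.

It remains to construct, for large $d$, measures as in Step 2 with $\delta\gtrsim\log^2d/d^2$ and $\|\widetilde\mu\|_1\le2$. The better of the two constructions then proves the second claim.

\medskip
\emph{Step 4: a localized extrapolation kernel.} Let
\[
N=\lfloor d^{1/3}\rfloor,\quad B=\frac{N^{3/4}}d,\quad M=N^{1/16},\quad\gamma=\frac{\log M}{2d},\quad\delta=\sinh^2(\gamma/2).
\]
For $d$ large, $\delta\gtrsim\log^2d/d^2$ and $d^{-2}\le\delta\le B\le N^{-2}$. Consider the de la Vall\'ee Poussin kernel
\[
\mathcal V(u)=\frac{\cos du-\cos2du}{2d\sin^2(u/2)}=1+2\sum_{l=1}^{2d}\min\left(1,2-\frac ld\right)\cos lu .
\]
Let $\psi(v)dv$ be the image of the signed measure $\pi^{-1}\operatorname{Re}\mathcal V(\phi+\mathrm i\gamma)\,d\phi$ on $[0,\pi]$ under $v=\sin(\phi/2)$. For $l\le d$, we have $T_l(1-2v^2)=\cos l\phi$, and its integral against $\psi$ is $\cosh l\gamma=T_l(1+2\delta)$. Therefore
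\begin{equation}\label{eq:repro}
\int_0^1P(v^2+\delta)\psi(v)dv=P(0)\qquad\text{for every polynomial $P$ of degree at most }d.
\end{equation}
Since $|\sin((\phi+\mathrm i\gamma)/2)|^2=v^2+\delta$ and $\cosh2d\gamma\le M$,
\[
|\psi(v)|\le\frac2{\pi\sqrt{1-v^2}}\cdot\frac M{d(v^2+\delta)} .
\]
Using $\delta\ge d^{-2}$, we obtain
\begin{equation}\label{eq:ints}
\int_0^1\sqrt{v^2+\delta}\,|\psi|\lesssim\frac{M\log d}d,\qquad\int_{B/2}^1|\psi|\lesssim\frac M{dB},\qquad\int_0^{1/2}\psi^2\lesssim M^2d .
\end{equation}

\medskip
\emph{Step 5: the measures.} Let $\zeta_1,\dots,\zeta_N$ be i.i.d.\ with density $f(x)=B^{-1}\cos^2(\pi x/(2B))$ on $[-B,B]$. For $i\le N$ and $|z|\le2$, define the random vector $y^i(z)$ by
\[
y^i_i(z)=z^2,\qquad y^i_j(z)=\delta+(z+\zeta_j)^2\quad(j\ne i).
\]
Every coordinate is within $6B\le6N^{-2}$ of $z^2$, so $y^i(z)\in\mathcal Y_N$. Let $\mu_z$ be the average of the laws of $y^i(z)$ and $y^i(-z)$ over $i$ and over the two signs. Define
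\[
\mu=\mu_0,\qquad\widetilde\mu=\int_0^1\mu_{\sqrt{v^2+\delta}}\ \psi(v)dv .
\]
We have $\min_jy_j=0$ under $\mu$ and $\min_jy_j\ge\delta$ under $|\widetilde\mu|$. If $P$ has degree at most $d$ on $\R^N$, then $\int Pd\mu_z$ is an even polynomial of degree at most $2d$ in $z$. It is thus a polynomial of degree at most $d$ in $z^2$. By \eqref{eq:repro}, $\mu$ and $\widetilde\mu$ have the same moments up to degree $d$.

\medskip
\emph{Step 6: the mass of $\widetilde\mu$.} We first remove the common shift. Define $\overline\mu$ like $\widetilde\mu$, but with $\zeta_j$ in place of $\pm z+\zeta_j$ for $j\ne i$. We have
\[
\left\|\sqrt{f(\cdot-z)}-\sqrt f\right\|_2\le|z|\,\left\|(\sqrt f)'\right\|_2=\frac{\pi|z|}{2B}.
\]
The squared Hellinger distance is subadditive over products, and the $L^1$ distance is at most twice the Hellinger distance. The laws of $(z+\zeta_j)_{j\ne i}$ and $(\zeta_j)_{j\ne i}$ are thus within $L^1$ distance $\pi\sqrt N|z|/B$. By \eqref{eq:ints},
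\[
\|\widetilde\mu-\overline\mu\|_1\lesssim\frac{\sqrt N}B\cdot\frac{M\log d}d=MN^{-1/4}\log d\to0 .
\]

We then exploit the cancellation across $i$. Use the coordinates $v_j=\sqrt{y_j-\delta}$, and let $\bar f=2f$ be the density of $|\zeta_j|$ on $[0,B]$. In these coordinates, $\overline\mu$ has density
\[
\frac1N\sum_{i=1}^N\psi(v_i)\prod_{j\ne i}\bar f(v_j).
\]
By \eqref{eq:ints}, truncating $\psi$ to $[0,B/2]$ changes this density by $O(MN^{-3/4})$ in $L^1$. After truncation, the density with respect to $\bar f^{\otimes N}$ is $N^{-1}\sum_ig(v_i)$, where $g=\psi\mathbf 1_{[0,B/2]}/\bar f$. Under $\bar f$, the mean of $g$ is $1+O(MN^{-3/4})$. Since $\bar f\ge1/B$ on $[0,B/2]$, its second moment is $O(BM^2d)=O(M^2N^{3/4})$. Therefore
\[
\|\overline\mu\|_1\le|Eg|+\sqrt{Eg^2/N}+O(MN^{-3/4})\le1+O(MN^{-1/8}).
\]
It follows that $\|\widetilde\mu\|_1\le1+o(1)$ as $d\to\infty$, which completes the proof.
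\end{proof}

\subsubsection*{Proof of Theorem \ref{t:idlow}.}

Apply Lemmas \ref{l:embed} and \ref{l:pairs} with $d=m$. \qed

\subsubsection*{Proof of Theorem \ref{t:low}.}

Apply the two lemmas with $d=\min(m,\lceil\log_28J\rceil)$, so that $K\le d\le4K$. The laws of the full sample under $\Pi_0$ and $\Pi_1$ either coincide or are within total variation distance $J2^{-d}\le1/8$. Under one of them, any estimator therefore errs by at least half of $\Sb(\Pi_1)-\Sb(\Pi_0)$ with probability at least $7/16$.

For $\PP(1)$, this difference is $\gtrsim\sqrt{d/m}\,d^{-2}\gtrsim m^{-1/2}K^{-3/2}$. For $\rho\in[1/J,1/4]$ and $L=\log(3K/\rho)$, it is
\[
\gtrsim\sqrt{K/m}\,\min(1,L^2/K^2).
\]
If $K=m$, the right-hand side equals $\min\{1,r_{m,J}(\rho)\}$. Otherwise $K=\log3J$, so $L\le K+\log K\le2K$, and the right-hand side is at least $r_{m,J}(\rho)/4$. \qed

\end{document}
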